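\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\allowdisplaybreaks

\title{\Large\bf Credible Intervals for the Predictive Part of a Synthetic Control: A Sharp Threshold over All Priors in Gaussian Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A Bayesian synthetic control regresses the treated unit on $J$ donors over $T$ periods, with a prior on the weights. We ask whether \emph{any} prior makes its equal-tailed credible intervals valid confidence intervals for the predictive part (the factor component) of the treated outcome, when factors and shocks are i.i.d.\ Gaussian. Martinez and Vives-i-Bastida link Bayesian and frequentist inference for $T\gg J^2\log J$. We show that such panels are too long. If the weights sum to one, the likelihood uses the true shock variance and $T\ge J^2$, the 95\% interval covers with probability at most $2\Phi(1.92\,(J^2/T)^{1/4})-1<0.95$ under every prior, even one that knows the loadings. We then locate the threshold exactly. Let $R$ be the mean squared error of the best weights, and let $J\to\infty$, $J/T\to0$, $R\to0$ and $TR/J\to\kappa$. If $\kappa>1/4$, no prior whose posterior learns the shock variance is valid at all levels. If $\kappa\le1/4$ and there is a fixed number of strong factors, one Gaussian prior, free of unknown parameters, is valid at all levels. Above the threshold, with known variance and strong factors, we find the largest attainable value of a weighted average of coverage over levels.
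\end{abstract}

\section{Introduction}

Synthetic controls (Abadie and Gardeazabal (2003), Abadie et al.\ (2010)) estimate the untreated outcome of one unit by a weighted average of donor units. A prior on the weights turns this estimate into a posterior distribution, and so into intervals that are easy to compute. Martinez and Vives-i-Bastida (2022), henceforth MV, study the frequentist meaning of these intervals in a Gaussian factor model. Their target is the \emph{predictive part} of the treated outcome, which is its factor component without the idiosyncratic shock. For a class of Gaussian priors they state a Bernstein-von Mises style result when the number of pre-treatment periods $T$ and the number of donors $J$ satisfy $J^2\log J=o(T)$. In this paper we ask how far valid inference on this target can be pushed if the prior may be chosen freely.

Three lines of work bear on the question. First, many priors have been proposed. They include uniform priors on the simplex (Goh and Yu (2022), and MV's \textit{bsynth} package), shrinkage priors (Kim et al.\ (2020)), soft simplex constraints (Xu and Zhou (2025)) and donor selection priors (Lee, Lim, Kim and Wang (2026)). Second, Ferman and Pinto (2021) and Ferman (2021) show that donor noise keeps synthetic control weights from recovering the treated factor structure, and that this error can vanish as the donor pool grows. Third, coverage in high dimensional Gaussian models has been computed for given families of priors. See Freedman (1999) and Knapik et al.\ (2011) for Gaussian priors, and Lee, Deb and Mukherjee (2025) for product priors. We know of no earlier bound on the coverage of a Bayesian synthetic control that holds for all priors.

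A short calculation suggests the answer. Even the best weights miss the predictive part, with some mean squared error $R$, and $R\ge1/J$ if they sum to one. A Gaussian prior that shrinks the least squares error by a factor $\beta$ reports a variance of about $\beta J/T$, while its squared error is about $R+\beta^2J/T$. The first can match the second only if $TR/J\le\beta-\beta^2\le1/4$. This says nothing about other priors, which may be discrete, multimodal or built from the true loadings.

We make three contributions. First, we prove a finite sample bound on the coverage of equal-tailed intervals that holds for every prior on the weights. It needs no condition on the loadings or the number of factors. With a bounded likelihood variance and $JR$ bounded away from zero, it sends coverage to zero throughout the regime $J^2\log J=o(T)$.

Second, we show that $1/4$ is the exact threshold for validity at all levels when $J\to\infty$, $J/T\to0$ and $R\to0$. Above it, every prior whose posterior learns the shock variance fails. At or below it, with strong factors, the prior with density proportional to $\exp(-T\|w\|^2/2)$ succeeds. Thus this one prior is valid whenever any of its competitors is.

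Third, above the threshold and with known variance, we bound a weighted average of coverage over levels, and we show that the bound is attained under strong factors. The optimal priors allow negative weights, so we also give an example in which a prior on the simplex is valid up to $TR/J=4/27$.

All results concern the predictive part. They do not apply to prediction intervals that add the treated unit's own shock. Nor do they apply to methods that estimate the factor model itself, as in Bai (2003).

Section 2 sets out the model and Section 3 states the results. Proofs are in the appendix.

\section{The Frequentist Benchmark}

\subsection{Linear factor model}

Unit 1 is treated after period $T$, and units $2,\dots,J+1$ are donors, with $J\ge2$. Untreated outcomes follow
$$
Y_{it}(0)=\lambda_i'F_t+\epsilon_{it},
$$
with non-random loadings $\lambda_i\in\R^r$. Throughout the paper we assume:
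\begin{description}
\item[(A1)] \textit{Factors.} The $F_t$ are i.i.d.\ $N(0,I_r)$.
\item[(A2)] \textit{Shocks.} The $\epsilon_{it}$ are i.i.d.\ $N(0,1)$ and independent of the factors.
\end{description}
The unit variances are normalizations, and $r=1$ is MV's model. Let $y\in\R^T$ and $Y\in\R^{T\times J}$ hold the pre-treatment outcomes of the treated unit and of the donors. Let $x\in\R^J$ hold the donor outcomes at $T+1$, and let $\Lambda\in\R^{J\times r}$ hold the donor loadings. The target is
$$
\theta=\lambda_1'F_{T+1}.
$$

\subsection{The risk of the best weights}

The weights range over a set $\cH$, which is either $\R^J$ or the hyperplane $\{w:\sum_jw_j=1\}$. Its dimension $d$ is $J$ or $J-1$. Let the orthonormal columns of $Q\in\R^{J\times d}$ span the directions of $\cH$. Define
$$
R=\min_{w\in\cH}\E(x'w-\theta)^2=\min_{w\in\cH}\left\{\|\Lambda'w-\lambda_1\|^2+\|w\|^2\right\},
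$$
and let $w^*$ be the minimizer. We exclude the case $R=0$, which occurs only if $\cH=\R^J$ and $\lambda_1=0$.

If the entries of $w^*$ sum to one, then $R\ge\|w^*\|^2\ge1/J$. This is automatic on the hyperplane. It also holds on $\R^J$ for the loadings characterized in MV's Theorem 3, for which the risk minimizer lies in the simplex. With one factor and $\cH=\R^J$,
\begin{equation}\label{one}
w^*=\frac{\lambda_1\Lambda}{1+\|\Lambda\|^2},\qquad R=\frac{\lambda_1^2}{1+\|\Lambda\|^2}.
\end{equation}

The asymptotic results concern sequences of models and use the following conditions.
\begin{description}
\item[(A3)] \textit{Growth.} $J\to\infty$, $J/T\to0$, $R\to0$ and $TR/J\to\kappa\in[0,\infty]$.
\item[(A4)] \textit{Strong factors.} The number $r$ is fixed, and the nonzero eigenvalues of $Q'\Lambda\Lambda'Q$, if any, tend to infinity.
\end{description}
The constant $\kappa$ compares the error $R$ of the best weights with the error $J/T$ from estimating them. None of our upper bounds on coverage uses \textbf{A4}.

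\section{The Bayesian Synthetic Control}

\subsection{Bayesian model}

We use MV's working likelihood,
$$
y\mid Y,w,\sigma\sim N(Yw,\sigma^2I_T).
$$
A \emph{prior} is any probability distribution for $w$ on $\cH$. It may depend on $J$, $T$, the true loadings and the design matrix $YQ$. Priors on the simplex are priors on the hyperplane. The scale $\sigma$ is a given number, except in Theorem \ref{threshold}(1), where it may have a prior too.

For $p\in(0,1)$, the equal-tailed credible interval $I_p$ is the set of $s$ for which $\{x'w\le s\}$ and $\{x'w\ge s\}$ both have posterior probability at least $(1-p)/2$. Its frequentist coverage is
$$
C(p)=\mathbb P(\theta\in I_p).
$$
A sequence of priors is \emph{valid} if $\liminf C(p)\ge p$ for every $p$. This is weaker than a Bernstein-von Mises theorem for $\theta$, which would give $C(p)\to p$. We write
$$
G(s)=2\Phi(s)-1,\qquad z_p=G^{-1}(p),\qquad L_p=\log\frac{1+p}{1-p}.
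$$

\subsection{A finite sample bound}

\begin{theorem}[Coverage under any prior]\label{finite}
Let $T\ge d+2$ and fix $\sigma>0$. For all loadings, every prior on $\cH$ and every $p\in(0,1)$,
$$
C(p)\le G\left(\sigma\sqrt{\gamma L_p}\right),\qquad\text{where}\quad\gamma^2=\frac{d}{(T-d-1)R(1+R)}.
$$
\end{theorem}

The reason is that a wide posterior must be sensitive to the data. A small change in the treated unit's pre-treatment noise tilts the posterior of $x'w$ exponentially, and a wider posterior moves further. A prior can therefore lengthen the interval only by making its location noisier.

\begin{corollary}\label{cor}
\begin{enumerate}
\item If the weights sum to one and $T\ge J^2$, every prior has
$$C(p)\le G\left(\sigma\sqrt{L_p}\,(J^2/T)^{1/4}\right).$$
In particular, $C(0.95)<0.945$ when $\sigma\le1$.
\item For either $\cH$, suppose that $\sigma$ is bounded, $JR$ is bounded away from zero and $T/J^2\to\infty$. Then $C(p)\to0$ for each $p$, uniformly over priors.
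\end{enumerate}
\end{corollary}

In MV's model, $JR$ is bounded away from zero if the risk minimizer is a synthetic control. By (\ref{one}), the same is true if the loadings are bounded and $\lambda_1\neq0$ is fixed. In both cases, credible intervals cannot be read as confidence intervals for $\theta$ when $J^2\log J=o(T)$. This does not formally contradict MV's Corollary 5.1 and Theorem 6. Those results assume both bounded loadings and $\|\Lambda\|_1/\|\Lambda\|_2^2\to0$, and no sequence satisfies the two together, since $\|\Lambda\|_2^2\le\|\Lambda\|_\infty\|\Lambda\|_1$.

\subsection{The threshold}

For $\beta>0$, let $\Pi_\beta$ be the prior on $\cH$ with density proportional to
$$
\exp\left\{-\frac T2\left(\frac1\beta-1\right)\|w\|^2\right\}.
$$
For $\beta<1$ it is Gaussian. For $\beta\ge1$ we restrict it to $\|w\|\le1$ to make it proper.

\begin{theorem}[Attainable coverage]\label{gauss}
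Assume \textbf{A3} with $\kappa<\infty$ and \textbf{A4}, and let $\sigma=1$. Under $\Pi_\beta$, for every $p$,
$$
C(p)\to G\left(z_p\sqrt{\frac{\beta}{\kappa+\beta^2}}\right).
$$
\end{theorem}

\begin{theorem}[Sharp threshold]\label{threshold}
Assume \textbf{A3}.
\begin{enumerate}
\item Let $\kappa>1/4$. Take any sequence of joint priors for $(w,\sigma)$ such that, for each $\varepsilon>0$, the posterior probability of $|\sigma-1|>\varepsilon$ tends to zero in probability. Then
$$
\limsup C(p)\le G\left(\kappa^{-1/4}\sqrt{L_p}\right)\quad\text{for every }p.
$$
The right side is less than $p$ for all $p$ close enough to one, so the sequence is not valid.
\item Let $\kappa\le1/4$ and assume \textbf{A4}. Then $\Pi_{1/2}$ with $\sigma=1$ is valid, and
$$
C(p)\to G\left(z_p\sqrt{2/(1+4\kappa)}\right).
$$
\end{enumerate}
\end{theorem}

The condition on $\sigma$ in part (1) is the posterior form of MV's requirement that the likelihood scale converge to the shock scale. Some such condition is needed, since inflating $\sigma$ can widen the intervals at will.

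The prior $\Pi_{1/2}$ uses neither the loadings nor $\kappa$. It amounts to the ridge penalty $T\|w\|^2$, and a penalty of this order also appears in Arkhangelsky et al.\ (2021). If $\kappa\le1/4$ is known, the choice $\beta=(1+\sqrt{1-4\kappa})/2$ in Theorem \ref{gauss} gives $C(p)\to p$ exactly.

The threshold is explicit in MV's setting. Suppose that there is one factor, the risk minimizer is a synthetic control and $\|\Lambda\|\to\infty$. Then (\ref{one}) gives $R=(1+\|\Lambda\|_2^2)/\|\Lambda\|_1^2\sim(1+\mathrm{cv}^2)/J$, where $\mathrm{cv}$ is the coefficient of variation of the donor loadings. The critical number of pre-treatment periods is therefore
$$
T\sim\frac{J^2}{4(1+\mathrm{cv}^2)}.
$$

\subsection{The best coverage above the threshold}

For $0<\kappa<\infty$, the limit in Theorem \ref{gauss} is largest at $\beta=\sqrt\kappa$, where it equals $G(z_p/(4\kappa)^{1/4})$. The bound in Theorem \ref{threshold} is the same expression with $\sqrt{2L_p}$ in place of $z_p$. Hence the best coverage has exact order $\kappa^{-1/4}$ for large $\kappa$. Just above $\kappa=1/4$, however, the bound detects failure only at levels very close to one. The next result averages over all levels and is exact. Note that nominal coverage would give $\int_0^1pC(p)\,dp=1/3$.

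\begin{theorem}[Best average coverage]\label{average}
Assume \textbf{A3} with $1/4\le\kappa<\infty$, and let $\sigma=1$. Every sequence of priors satisfies
$$
\limsup\int_0^1pC(p)\,dp\le\frac1\pi\arccos\frac{2\sqrt\kappa}{1+2\sqrt\kappa}.
$$
Under \textbf{A4}, the integral converges to this bound for $\Pi_{\sqrt\kappa}$.
\end{theorem}

The bound equals $1/3$ at $\kappa=1/4$ and decreases strictly to zero. By this criterion, knowing the loadings is of no help in choosing a prior. For $\kappa>1$ the optimal prior $\Pi_{\sqrt\kappa}$ pushes the weights outward rather than shrinking them.

The proof cannot rely on a normal approximation, because the posterior under a general prior need not be close to normal. It studies the angle between two independent posterior draws. Its use of Gaussian integration by parts, and of the concentration of the linear term in the log-likelihood, is borrowed from spin glass theory (Ghirlanda and Guerra (1998)).

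\subsection{Priors on the simplex}

Our upper bounds apply to priors on the simplex, but the priors $\Pi_\beta$ allow negative weights. The following example takes the most favorable case, $R=1/J$, and shows that there the simplex costs at most a factor $27/16$ in the threshold.

\begin{theorem}[A valid prior on the simplex]\label{simplex}
Suppose that all $J+1$ units have the same loading, $J\to\infty$ along multiples of three, $T/J^2\to\kappa\in(0,4/27]$ and $\sigma=1$. The prior that puts equal weights on a uniformly chosen third of the donors is valid.
\end{theorem}

\section{Conclusion}

A posterior on synthetic control weights describes uncertainty about the weights. Its error for the predictive part also contains the error of the best weights, which a longer panel does not reduce. We have shown that, in the Gaussian factor model, a prior can make up for this second error only while it is at most one quarter of $J/T$.

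Two constants remain undetermined. For the 95\% interval alone, our results place the critical $\kappa$ between $1/4$ and $(L_{0.95}/z_{0.95}^2)^2\approx0.91$. For priors on the simplex with equal loadings, they place the threshold for validity between $4/27$ and $1/4$. Our proofs also rely on normality and on independence over time.

\section*{References}
{\small\parindent0pt\parskip3pt
Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. \textit{J. Amer. Statist. Assoc.} 105, 493--505.

Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict. \textit{Amer. Econ. Rev.} 93, 113--132.

Arkhangelsky, D., Athey, S., Hirshberg, D., Imbens, G. and Wager, S. (2021). Synthetic difference-in-differences. \textit{Amer. Econ. Rev.} 111, 4088--4118.

Bai, J. (2003). Inferential theory for factor models of large dimensions. \textit{Econometrica} 71, 135--171.

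Darroch, J. (1964). On the distribution of the number of successes in independent trials. \textit{Ann. Math. Statist.} 35, 1317--1321.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In \textit{Handbook of the Geometry of Banach Spaces}, Vol.\ I.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \textit{Ann. Statist.} 12, 793--815.

Ferman, B. (2021). On the properties of the synthetic control estimator with many periods and many controls. \textit{J. Amer. Statist. Assoc.} 116, 1764--1772.

Ferman, B. and Pinto, C. (2021). Synthetic controls with imperfect pretreatment fit. \textit{Quant. Econ.} 12, 1197--1221.

Freedman, D. (1999). On the Bernstein-von Mises theorem with infinite-dimensional parameters. \textit{Ann. Statist.} 27, 1119--1140.

Ghirlanda, S. and Guerra, F. (1998). General properties of overlap probability distributions in disordered spin systems. \textit{J. Phys. A} 31, 9149--9155.

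Goh, G. and Yu, J. (2022). Synthetic control method with convex hull restrictions: a Bayesian maximum a posteriori approach. \textit{Econom. J.} 25. arXiv:2005.13719.

Kim, S., Lee, C. and Gupta, S. (2020). Bayesian synthetic control methods. \textit{J. Marketing Res.} 57, 831--852.

Knapik, B., van der Vaart, A. and van Zanten, J. (2011). Bayesian inverse problems with Gaussian priors. \textit{Ann. Statist.} 39, 2626--2657.

Lee, S., Deb, N. and Mukherjee, S. (2025). CLT in high-dimensional Bayesian linear regression with low SNR. arXiv:2507.23285.

Lee, S., Lim, J., Kim, J. and Wang, X. (2026). Bayesian donor set selection in synthetic controls. arXiv:2607.08142.

Martinez, I. and Vives-i-Bastida, J. (2022). Bayesian and frequentist inference for synthetic controls. arXiv:2206.01779.

Xu, Y. and Zhou, Q. (2025). Bayesian synthetic control with a soft simplex constraint. arXiv:2503.06454.
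\par}

\newpage
\centerline{\Large\bf Appendix}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{The conditional model}

Write $w=w^*+Qu$ with $u\in\R^d$, and set
$$
X=YQ,\quad\xi=Q'x,\quad\eta=y-Yw^*,\quad\zeta=\theta-x'w^*,\quad\Sigma=I_d+Q'\Lambda\Lambda'Q.
$$
Then $y-Yw=\eta-Xu$ and $x'w-\theta=\xi'u-\zeta$. The first order condition for $w^*$ is $\E[\xi\zeta]=0$, and the same holds in each pre-treatment period. All variables are jointly normal, so $X,\xi,\eta,\zeta$ are independent. The vector $\xi$ and the rows of $X$ are i.i.d.\ $N(0,\Sigma)$, while
$$
\eta\sim N(0,(1+R)I_T),\qquad\zeta\sim N(0,R).
$$

The posterior of $u$ depends only on $(X,\eta)$. Let $U$ be the posterior probability that $\xi'u\le\zeta$. Since $\zeta$ is independent of $(X,\eta,\xi)$ and has a density, the posterior of $\xi'u$ almost surely has no atom at $\zeta$. Hence
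\begin{equation}\label{U}
C(p)=\mathbb P(|2U-1|\le p).
\end{equation}

Let $S=\Sigma^{-1/2}X'X\Sigma^{-1/2}/T$. We use two standard facts about Wishart matrices. First, $\E(X'X)^{-1}=\Sigma^{-1}/(T-d-1)$. Second, $\|S-I_d\|=O_p(\sqrt{d/T})$ in operator norm when $d\le T$ (Davidson and Szarek (2001)).

\section{Proof of Theorem \ref{finite} and Corollary \ref{cor}}

Let $\ell=\xi'(X'X)^{-1}\xi$ and $e=X(X'X)^{-1}\xi/\sqrt\ell$. Then $\|e\|=1$ and $e'Xu=\xi'u/\sqrt\ell$. Condition on $X$, $\xi$ and $(I-ee')\eta$. The remaining randomness is the pair of independent standard normals
$$
Z_1=e'\eta/\sqrt{1+R},\qquad Z_2=\zeta/\sqrt R.
$$
Put $h=\xi'u/\sqrt R$ and $\hat\gamma^2=\ell/(R(1+R))$. Splitting $\eta-Xu$ along $e$ and its orthogonal complement gives
\begin{equation}\label{rss}
\|\eta-Xu\|^2=(1+R)Z_1^2-2Z_1h/\hat\gamma+(\text{terms free of }Z_1,Z_2).
\end{equation}
So, given $Z_1=z$, the posterior of $h$ is $P_z(dh)\propto\exp\{zh/(\sigma^2\hat\gamma)\}P_0(dh)$. Let $a=(1-p)/2$. The interval covers $\theta$ exactly when $(Z_1,Z_2)$ lies in
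$$
\mathcal C=\{(z_1,z_2):P_{z_1}(h\le z_2)\ge a,\ P_{z_1}(h\ge z_2)\ge a\}.
$$

Suppose that $(z_1,z_2)$ and $(z_1+s,z_2-s)$ both lie in $\mathcal C$, with $s>0$. The sets $A=\{h\ge z_2\}$ and $B=\{h\le z_2-s\}$ are disjoint, and $P_{z_1}(A)\ge a$ and $P_{z_1+s}(B)\ge a$. Therefore
\begin{equation}\label{odds}
\frac{1-a}{a}\ge\frac{P_{z_1+s}(A)}{P_{z_1+s}(B)}\ge\exp\left\{\frac{s^2}{\sigma^2\hat\gamma}\right\}\frac{P_{z_1}(A)}{P_{z_1}(B)}\ge\exp\left\{\frac{s^2}{\sigma^2\hat\gamma}\right\}\frac{a}{1-a}.
\end{equation}
Thus $s^2\le2\sigma^2\hat\gamma L_p$. Given $Z_1+Z_2$, coverage requires the independent standard normal $(Z_1-Z_2)/\sqrt2$ to fall in a set of diameter at most $2\sigma\sqrt{\hat\gamma L_p}$. This has probability at most $G(\sigma\sqrt{\hat\gamma L_p})$. The bound is concave in $\hat\gamma^2$, and $\E\hat\gamma^2=\gamma^2$. Jensen's inequality proves the theorem.

For part (1) of the corollary, use $d=J-1$, $R\ge1/J$ and $T-J\ge T(J-1)/J$. These give $\gamma^2\le J^3/(T(J+1))\le J^2/T$. Also $\sqrt{L_{0.95}}=\sqrt{\log39}<1.915$, and $G(1.915)<0.945$. For part (2), $\gamma^2\le J/((T-J-1)R)\to0$. \hfill$\square$

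\section{Proof of Theorem \ref{gauss}}

Let $u^*=Q'w^*$. The first order condition gives $u^*=-Q'\Lambda(\Lambda'w^*-\lambda_1)$, so $u^*$ lies in the column space of $Q'\Lambda$. Since $\|u^*\|^2\le R$, \textbf{A4} yields
\begin{equation}\label{bias}
\|\Sigma^{-1/2}u^*\|^2=o(R)=o(J/T).
\end{equation}
Put $\tau=1/\beta-1$ and $M=X'X+\tau TI_d$. The eigenvalues of $I_d+\tau\Sigma^{-1}$ lie between $1$ and $1/\beta$, and all but at most $r$ of them equal $1/\beta$. Hence $M$ is positive definite with probability tending to one, and
$$
N=T\Sigma^{1/2}M^{-1}\Sigma^{1/2}=(S+\tau\Sigma^{-1})^{-1}
$$
satisfies $\|N\|=O_p(1)$, $\operatorname{tr}(N)/J\to\beta$ and $\operatorname{tr}(NSN)/J\to\beta^2$ in probability.

First ignore the restriction $\|w\|\le1$. On $\cH$, $\|w\|^2$ equals $\|u+u^*\|^2$ plus a constant. The posterior of $u$ is therefore normal, with covariance $M^{-1}$ and a mean $\bar u$ given by
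$$
\Sigma^{1/2}\bar u=N\Sigma^{-1/2}X'\eta/T-\tau N\Sigma^{-1/2}u^*.
$$
Given $X$, the first term is centered normal with covariance $(1+R)NSN/T$. Chebyshev's inequality for quadratic forms and (\ref{bias}) give
$$
\bar u'\Sigma\bar u=(\beta^2+o_p(1))J/T,\qquad\xi'M^{-1}\xi=(\beta+o_p(1))J/T.
$$
Given $(X,\eta)$, the variable $\zeta-\xi'\bar u$ is centered normal with variance $R+\bar u'\Sigma\bar u$. It follows that
\begin{equation}\label{score}
\Phi^{-1}(U)=\frac{\zeta-\xi'\bar u}{\sqrt{\xi'M^{-1}\xi}}\ \overset{d}{\to}\ \sqrt{\frac{\kappa+\beta^2}{\beta}}\;Z,
\end{equation}
where $Z$ is standard normal.

The posterior mean of $\|w\|^2$ is $O_p(R+J/T)=o_p(1)$. Imposing $\|w\|\le1$ thus changes $U$ by $o_p(1)$. The theorem follows from (\ref{U}). \hfill$\square$

\section{Proof of Theorem \ref{threshold}}

Part (2) is Theorem \ref{gauss} with $\beta=1/2$.

For part (1), fix $\varepsilon\in(0,1)$, $K>\kappa^{-1/2}$ and $\tilde p\in(p,1)$. Conditioning the prior on $|\sigma^{-2}-1|\le\varepsilon$ changes $U$ by $o_p(1)$. (If this set has prior mass zero, which happens with vanishing probability, use any prior supported on it.) By (\ref{U}), it suffices to bound the coverage of the conditioned prior at level $\tilde p$.

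We repeat the proof of Theorem \ref{finite}. By (\ref{rss}), moving $Z_1$ from $z_1$ to $z_1+s$ multiplies the likelihood by
$$
\exp\{s\,\sigma^{-2}(h-m)/\hat\gamma\},\qquad m=(1+R)\hat\gamma(z_1+s/2).
$$
Under \textbf{A3}, $\hat\gamma\to\kappa^{-1/2}$ in probability, so we may assume $(1+R)\hat\gamma\le K$. Suppose that $(z_1,z_2)$ and $(z_1+s,z_2-s)$ both lie in $\mathcal C\cap[-K,K]^2$. Then $|m|\le K^2$. With $\delta=\varepsilon(K+K^2)$,
$$
\sigma^{-2}(h-m)\ge z_2-m-\delta\ \text{ on }A,\qquad\sigma^{-2}(h-m)\le z_2-s-m+\delta\ \text{ on }B.
$$
The comparison (\ref{odds}) now gives $s(s-2\delta)\le2\hat\gamma L_{\tilde p}$, so $s\le\sqrt{2\hat\gamma L_{\tilde p}}+2\delta$. Consequently
$$
\limsup C(p)\le G\left(\kappa^{-1/4}\sqrt{L_{\tilde p}}+\sqrt2\,\delta\right)+1-G(K)^2.
$$
Let $\varepsilon\to0$, then $K\to\infty$ and $\tilde p\downarrow p$. This proves the bound.

Finally, $\log(1-\Phi(z))\sim-z^2/2$, so $L_p/z_p^2\to1/2$ as $p\to1$. If $\sqrt\kappa>1/2$, then $\kappa^{-1/4}\sqrt{L_p}<z_p$ for all $p$ close to one. \hfill$\square$

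\section{Proof of Theorem \ref{average}}

By (\ref{U}), $\int_0^1pC(p)\,dp=\E[2U(1-U)]$. This is the probability that two independent posterior draws of $x'w$ fall on opposite sides of $\theta$. We use Sheppard's formula: two centered jointly normal variables with correlation $c$ have opposite signs with probability $\arccos(c)/\pi$. Put
$$
\gamma_0=\kappa^{-1/2},\qquad c_0=\frac{2}{2+\gamma_0}=\frac{2\sqrt\kappa}{1+2\sqrt\kappa}\in[1/2,1).
$$

Under $\Pi_{\sqrt\kappa}$, (\ref{score}) shows that $U$ converges in law to $\Phi(W)$ with $W\sim N(0,2\sqrt\kappa)$. The mean of $2\Phi(W)(1-\Phi(W))$ is the probability that $W-W_1$ and $W-W_2$ have opposite signs, for independent standard normals $W_1,W_2$. Their correlation is $c_0$, so the bound is attained. We prove the bound in five steps.

\medskip\noindent\textbf{Step 1: reduction to an angle.} Posterior draws $u_1,u_2$ are independent of $(\xi,\zeta)$. So $\pi\,\E[2U(1-U)]$ is the expected angle between the vectors $(\sqrt R,\Sigma^{1/2}u_i)$, $i=1,2$. Define
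$$
v=S^{1/2}\Sigma^{1/2}u/\sqrt R,\qquad V=(1,v),\qquad\psi=V/\|V\|,\qquad c=\psi_1'\psi_2.
$$
Since $\|S-I_d\|=o_p(1)$, that angle differs from $\arccos c$ by $o_p(1)$, uniformly in the draws.

Condition on $X$. The vector $g=(TS)^{-1/2}\Sigma^{-1/2}X'\eta/\sqrt{1+R}$ is $N(0,I_d)$. The posterior of $v$ is proportional to
$$
\exp\{\sqrt d\,g'v/\gamma_1\}\,\nu(dv),\qquad\gamma_1^2=\frac{d}{TR(1+R)}\to\gamma_0^2,
$$
where $\nu$ is the prior of $v$ multiplied by $\exp(-TR\|v\|^2/2)$. Let $\av{\cdot}$ denote the average over independent posterior draws, and let $\E$ now average over $g$. It suffices to show that
\begin{equation}\label{goal}
\liminf\E\av{\arcsin c}\ge\arcsin c_0,
\end{equation}
uniformly in $\nu$. All error terms below are uniform in $\nu$.

For a vector field $f(g,v)\in\R^d$, Gaussian integration by parts gives
\begin{equation}\label{ibp}
\E\av{g'f}=\E\av{\operatorname{div}_gf}+\frac{\sqrt d}{\gamma_1}\E\av{f(g,v_1)'(v_1-v_2)}.
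\end{equation}
By symmetry between the two draws,
\begin{equation}\label{sym}
\av{\frac{v_1'(v_1-v_2)}{\|V_1\|}}=\av{\|V_1\|-c\|V_2\|}=\av{\frac{\|V_1\|+\|V_2\|}{2}(1-c)}.
\end{equation}

\medskip\noindent\textbf{Step 2: truncation.} Take $f=v/\|V\|$. The map $g\mapsto\av f$ is smooth and bounded, and its divergence is nonnegative by (\ref{sym}). Smooth cutoffs and monotone convergence therefore justify (\ref{ibp}). Since $\E\|g\|\le\sqrt d$,
$$
\E\av{(\|V_1\|+\|V_2\|)(1-c)}\le2\gamma_1.
$$
We have $\arccos c\le\pi\sqrt{(1-c)/2}$. So pairs with $\max_i\|V_i\|>K$ contribute at most $\pi\sqrt{\gamma_1/K}$ to $\E\av{\arccos c}$. The other pairs contribute at most the value of $\E\av{\arccos c}$ for $\nu$ restricted to $\{\|V\|\le K\}$. As $K$ is arbitrary, it is enough to prove (\ref{goal}) when $\|V\|\le K$ on the support of $\nu$, for fixed $K\ge1$. All integrands in (\ref{ibp}) below then grow at most polynomially in $g$.

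\medskip\noindent\textbf{Step 3: concentration along $g$.} Let $\mu=g'v/\sqrt d$ and $\bar\mu=\av\mu$, so that $\E\bar\mu^2\le K^2$. Taking $f=\mu g$ in (\ref{ibp}) gives
$$
\frac d{\gamma_1}\E\av{(\mu-\bar\mu)^2}=\E[(\|g\|^2-d-1)\bar\mu]\le K\sqrt{2d+1}.
$$
Hence $\mu-\bar\mu=o_p(1)$ under the joint law of $g$ and the draws. Define
$$
D=\sqrt{1+\bar\mu^2},\qquad n=(1,\bar\mu g/\|g\|)/D,\qquad b=\max(n'\psi,1/K),\qquad q=b_1b_2.
$$
Here $n$ is a unit vector and $b\in[1/K,1]$. Since $\|g\|/\sqrt d\to1$ in probability and $D/\|V\|\ge1/K$,
$$
n'\psi=\frac{1+\bar\mu\mu\sqrt d/\|g\|}{D\|V\|}=\frac D{\|V\|}+o_p(1),\qquad b=n'\psi+o_p(1).
$$
Write $c=k_0+k_1$, where $k_0=\psi_1'nn'\psi_2$ and $k_1=\psi_1'(I-nn')\psi_2$. Given $g$, both are positive semidefinite kernels in the two draws, and $k_0=q+o_p(1)$. By the Schur product theorem, a product of positive semidefinite kernels has a nonnegative average $\av\cdot$.

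\medskip\noindent\textbf{Step 4: a linear inequality.} Take $f=(1+\mu^2)^{-1/2}v/\|V\|$ in (\ref{ibp}) and divide by $\sqrt d$. The divergence term becomes $O(K/d)$. The functions $(1+\mu^2)^{-1/2}$ and $\mu(1+\mu^2)^{-1/2}$ are Lipschitz, so we may replace $\mu$ by $\bar\mu$ at a cost $o(1)$. By (\ref{sym}),
$$
\E\av{\frac{\|V_1\|+\|V_2\|}{2D}(1-c)}=\gamma_0\,\E\av{\frac{\bar\mu}{D^2}\cdot\frac{D}{\|V\|}}+o(1).
$$
Both integrands are bounded. Replace $D/\|V\|$ by $b$, and use $\bar\mu/D^2\le1/2$ and $(1/b_1+1/b_2)/2\ge q^{-1/2}$. This gives
\begin{equation}\label{key}
\E\av{(1-c)q^{-1/2}}\le\frac{\gamma_0}2\E\av b+o(1).
\end{equation}

Let $m=4/\gamma_0=2c_0/(1-c_0)$. The weighted arithmetic-geometric mean inequality gives
$$
m+1\le m(c_0/q)^{1/2}+(q/c_0)^{m/2}.
$$
Multiply by $1-c\ge0$ and average. By (\ref{key}), the first term on the right contributes at most
$$
2\sqrt{c_0}\,\E\av b+o(1)\le c_0+\E[\av b^2]+o(1)=c_0+\E\av q+o(1).
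$$
For the second term, $1-c=1-q-k_1+o_p(1)$ and $\av{q^{m/2}k_1}\ge0$. The function $(1-q)q^{m/2}$ is largest on $[0,1]$ at $q=m/(m+2)=c_0$. So this term contributes at most $1-c_0+o(1)$. Altogether,
$$
\frac{1+c_0}{1-c_0}\,\E\av{1-c}\le1+\E\av q+o(1).
$$
With $\omega=(1+c_0)/2$, this is
\begin{equation}\label{linear}
\E\av{\tilde c}\ge c_0-o(1),\qquad\text{where }\ \tilde c=\omega c+(1-\omega)q\in[-\omega,1].
\end{equation}

\medskip\noindent\textbf{Step 5: from the correlation to the angle.} The power series of $\arcsin$ has nonnegative coefficients and converges uniformly on $[-1,1]$. By Step 3, $\langle k_0^ik_1^j\rangle\ge0$ for all integers $i,j\ge0$. Expanding the powers therefore gives $\av{\arcsin(k_0+k_1)}\ge\av{\arcsin(k_0+\omega k_1)}$. Since $k_0+\omega k_1=\tilde c+o_p(1)$,
\begin{equation}\label{mono}
\E\av{\arcsin c}\ge\E\av{\arcsin\tilde c}-o(1).
\end{equation}

We claim that the tangent to $\arcsin$ at $c_0$ lies below $\arcsin$ on $[-\omega,1]$. On $[0,1]$ this follows from convexity. On $[-\omega,0]$ the function is concave, so it suffices to check the point $-\omega$. There the claim is
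$$
H(c_0):=\frac{\omega+c_0}{\sqrt{1-c_0^2}}-\arcsin c_0-\arcsin\omega\ge0,\qquad\omega=\frac{1+c_0}2.
$$
We have $H(1/2)>1.443-0.524-0.849>0$. For $c_0\ge1/2$,
$$
\sqrt{1-c_0^2}\;\frac{dH}{dc_0}=\frac12+\frac{c_0(\omega+c_0)}{1-c_0^2}-\sqrt{\frac{1+c_0}{3+c_0}}\ge\frac12+\frac58-\frac1{\sqrt2}>0.
$$
This proves the claim. The tangent has positive slope, so (\ref{linear}) and (\ref{mono}) imply (\ref{goal}). \hfill$\square$

\section{Proof of Theorem \ref{simplex}}

Write $w=(3/J)\mathbf 1_{\cD}$, where $\cD$ is a set of $J/3$ donors. Let $\epsilon_1\in\R^T$ and $E\in\R^{T\times J}$ be the pre-treatment shocks of the treated unit and of the donors. The factors cancel, so up to a constant the log-likelihood is $\epsilon_1'Ew-\|Ew\|^2/2$. We have $E'\epsilon_1=\|\epsilon_1\|g$ with $g\sim N(0,I_J)$, and $\|\epsilon_1\|/J\to\sqrt\kappa$ in probability. The Wishart bound gives $\|Ew\|^2=3T/J+O_p(\sqrt J)$ uniformly in $\cD$. So the posterior probability of $\cD$ is proportional to
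$$
\exp\Big\{3\sqrt\kappa\sum_{j\in\cD}g_j+o_p(J)\Big\},
$$
with an error that is uniform in $\cD$.

Let $\rho_j=1/(1+\exp\{-3\sqrt\kappa g_j-\hat\alpha\})$, where $\hat\alpha$ solves $\sum_j\rho_j=J/3$. Let $\rho=1/(1+\exp\{-3\sqrt\kappa Z-\alpha\})$, where $Z$ is standard normal and $\alpha$ solves $\E\rho=1/3$. By monotonicity and the law of large numbers, $\hat\alpha\to\alpha$ and $J^{-1}\sum_j\rho_j^2\to\E\rho^2$ in probability.

Let $\mathbb B$ be the law that includes each donor independently with probability $\rho_j$. If the mean of a sum of independent Bernoulli variables is an integer, it is a mode (Darroch (1964)). Hence $\mathbb B(|\cD|=J/3)\ge1/(J+1)$, and the posterior is bounded above by $e^{o_p(J)}\mathbb B$. For two independent draws from $\mathbb B$, Hoeffding's inequality bounds the probability that $|\cD_1\cap\cD_2|$ differs from $\sum_j\rho_j^2$ by more than $\varepsilon J$ by $2e^{-2\varepsilon^2J}$. Two independent posterior draws therefore satisfy
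$$
3|\cD_1\cap\cD_2|/J\ \overset p\to\ c:=3\,\E\rho^2\in(0,1).
$$

We now use the device of independent copies from Diaconis and Freedman (1984). Given $k$ posterior draws, the errors $\sqrt{J/3}\,(x'w_i-\theta)$ are jointly normal, with mean zero, unit variances and correlations $3|\cD_i\cap\cD_l|/J$. The moment $\E U^k$ is the probability that all $k$ errors are nonpositive. It therefore converges to $\E[\Phi(Z\sqrt{c/(1-c)})^k]$. By the method of moments and (\ref{U}),
$$
C(p)\to G\left(z_p\sqrt{(1-c)/c}\right).
$$

It remains to show that $c\le1/2$. The Gaussian Poincar\'e inequality and $\kappa\le4/27$ give
$$
\frac c3-\frac19=\operatorname{Var}(\rho)\le9\kappa\,\E[\rho^2(1-\rho)^2]\le\frac{9\kappa}4\E[\rho(1-\rho)]=\frac{9\kappa}{4}\cdot\frac{1-c}{3}\le\frac{1-c}9.
$$
Hence $c\le1/2$. \hfill$\square$

\end{document}
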